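\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\newcommand{\lnon}{\overline}
\newcommand{\xvec}{{\bf x}}

\begin{document}

\title{On Reducing the Number of Trees in a Random Forest
by Cancelling Opposite Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the size that decision trees need when a majority vote
among fewer than $n$ of them is to represent the majority function of $n$
Boolean variables, where $n$ is odd.
Akutsu, Melkman and Takasu proved that, for every constant $c$,
$n-2c$ trees of size $O(n^{c+1})$ suffice.
Our main result is a proof of their theorem that takes a few lines,
uses no lemma, and improves the size to $O(n^c)$.
All trees discard the same $c$ pairs of variables, chosen so that the
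majority is unchanged, and the $i$th tree returns the $i$th remaining variable.
The same idea simplifies and strengthens their results on the
$k$-out-of-$n$ function and on reducing a general bag of trees with a small
classification error.
\end{abstract}

\section{Introduction}

A random forest \cite{breiman01} classifies a sample by letting a bag of
decision trees vote on it.
The cost of storing and evaluating such a classifier depends on the number of
trees and on their size, and it is natural to ask how far one of these can be
traded for the other.
The majority function of $n=2m-1$ variables is a basic test case,
because $n$ trees with one query each represent it,
whereas a single tree needs exponentially many nodes.

A related question in circuit complexity asks for expressions of the majority
function as a majority of majorities of smaller fan-in
\cite{amano18,engels20,kulikov19}.
For bags of $T$ decision trees, Kumano and Akutsu obtained a lower bound of
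$\Omega\bigl((2^n/\sqrt{n})^{2/(T+1)}\bigr)$ nodes \cite{kumano22}.

Akutsu, Melkman and Takasu then gave an upper bound \cite{akutsu23}.%
\footnote{A journal version has appeared as \cite{akutsu-j}.
All comparisons and theorem numbers here refer to the arXiv version.}
Their main theorem (Theorem~4 there) states that, for every positive integer
constant $c$, the majority function is represented by $n-2c$ trees of size
$O(n^{c+1})$.
In their proof each tree first queries $x_1,\ldots,x_{2c}$.
These values need not be balanced, so what remains is a threshold function
whose threshold depends on the answers.
Most of the work goes into representing these functions, which is done with
two families of auxiliary trees, one for lowering the threshold and one for
raising it, each with its own correctness proof and size analysis.

We avoid that work by letting the input decide which variables are discarded.
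If a 0 is discarded together with a 1, then what remains is again a majority
function, and a tree with $2n$ leaves finds such a pair whenever there is one.
Doing this $c$ times gives $n-2c$ trees, each of size less than $4(2n)^c$.
The other results of \cite{akutsu23} follow in the same way.
For the $k$-out-of-$n$ function we reduce the size of the trees from
$O(n^{|m-k|+1})$ to $O(n^{|m-k|})$.
For replacing $n$ arbitrary trees of size at most $s$ by $n-2c$ trees with
error at most $c/2^K$, we reduce it from $O(s^{(2K+11)^c})$ to
$O(s^{c(K+1)+1})$.

Cancelling two different votes is a classical idea, which underlies the
majority vote algorithm of Boyer and Moore \cite{boyer91}
(see also Misra and Gries \cite{misra82}).
Giving all trees a common top part, and keeping a tree small by scanning for
the leftmost occurrences of a value, are both already present in
\cite{akutsu23}.
Our contribution is to let the common top part perform the cancellation.

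\section{Preliminaries}

We use the model of \cite{akutsu23}.

\begin{definition}
A \emph{decision tree} is a rooted binary tree in which each internal node
queries one Boolean variable and has one child for each answer,
and each leaf is labeled 0 or 1.
On a given input it returns the label of the leaf to which the answers lead.
Its \emph{size} is its number of nodes.
\end{definition}

\begin{definition}
A \emph{bag} consists of an odd number of decision trees.
It \emph{represents} a Boolean function $f$ if, on every input $\xvec$,
more than half of its trees return $f(\xvec)$.
\end{definition}

Throughout, $n=2m-1$.
The \emph{$k$-out-of-$n$ function} is 1 exactly when
$x_1+\cdots+x_n\geq k$, and the \emph{majority function} is the case $k=m$.

We describe a decision tree as a deterministic procedure that queries
variables.
Its leaves correspond to the sequences of answers, and a tree with $\lambda$
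leaves has size $2\lambda-1$.
Our procedures may repeat a query;
if desired, a repeated query can be bypassed, which only shrinks the tree.
For $a\in\{0,1\}$ we write $\lnon{a}$ for $1-a$,
and $a^j$ for a sequence of $j$ copies of $a$.

\section{Majority function on $n$ variables by $n-2c$ trees}
\label{sec:majority}

The construction uses one operation, which applies to any list with at least
two entries.

\begin{quote}
\emph{Cancellation step.}
Query the entries from left to right, stopping as soon as a value differs from
the first one or the list ends.
Delete the first and the last of the queried entries.
\end{quote}

\begin{example}
Let $(x_1,\ldots,x_7)=(1,1,1,0,1,0,0)$.
One step deletes $x_1$ and $x_4$, and a second step deletes $x_2$ and $x_6$.
This leaves $(x_3,x_5,x_7)=(1,1,0)$, whose majority is still $1$.
\end{example}

\begin{theorem}
\label{thm:majority}
For every integer $c$ with $0\leq c<n/2$, the majority function of $n$
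variables is represented by a bag of $n-2c$ decision trees, each of size less
than $4(2n)^c$.
In particular, the size is $O(n^c)$ for constant $c$.
\end{theorem}

\begin{proof}
For $i=1,\ldots,n-2c$, the tree $T_i$ performs $c$ successive cancellation
steps, starting from the list $(x_1,\ldots,x_n)$, and then queries the $i$th
remaining variable and returns its value.

On a given input all trees arrive at the same list,
so the bag returns the majority of that list.
This is the majority of $x_1,\ldots,x_n$, because each step either deletes one
0 and one 1, or acts on a list whose values are all equal.

In a step on $r$ entries, the sequence of answers is $a^j\,\lnon{a}$ with
$1\leq j<r$, or $a^r$, for some $a\in\{0,1\}$.
These are $2r\leq 2n$ possibilities.
Hence $T_i$ has at most $2(2n)^c$ leaves, and fewer than $4(2n)^c$ nodes.
\end{proof}

This completes the proof of the main theorem of \cite{akutsu23}.
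The next two sections treat the other results of that paper.

\section{Bag of $n$ trees for the $k$-out-of-$n$ function}
\label{sec:k-of-n}

The $k$-out-of-$n$ function is a majority function in which some inputs are
constants.
We can therefore obtain \cite[Theorem~3]{akutsu23}, with a smaller exponent,
by padding the list.

\begin{theorem}
For $1\leq k\leq n$, the $k$-out-of-$n$ function is represented by a bag of
$n$ decision trees, each of size less than $4e\,n^{|m-k|}$.
\end{theorem}

\begin{proof}
Let $\ell=|m-k|$, so that $\ell<n$.
Let $a=1$ if $k\leq m$, and $a=0$ otherwise.
Consider the list of $2\ell$ constants $a$ followed by $x_1,\ldots,x_n$.
Its majority is 1 exactly when $2\ell a+x_1+\cdots+x_n\geq m+\ell$,
that is, when $x_1+\cdots+x_n\geq k$.
Apply the construction of Theorem~\ref{thm:majority} to this list with
$c=\ell$, reading the constants without a query.
This gives $n$ trees that represent the function.

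Each of the $\ell$ steps deletes one constant and one variable.
It queries the remaining variables until it meets the value $\lnon{a}$ or the
list ends, so it has at most $n+1$ sequences of answers.
Each tree therefore has at most $2(n+1)^{\ell}\leq 2e\,n^{\ell}$ leaves.
\end{proof}

\section{Removing trees from a general bag with small error}
\label{sec:bag}

We now start from an arbitrary bag $(t_1,\ldots,t_n)$ and an arbitrary
probability distribution $D$ on its inputs.
The \emph{error} of another bag is the probability under $D$ that the two bags
disagree.

\subsection{Basic idea}

A cancellation step can be applied to a list of trees,
where querying an entry means evaluating that tree.
However, each evaluation may multiply the number of leaves by the size of the
evaluated tree, so scanning the whole list is too expensive.
Given a set $J$ of at least two positions, we therefore define a
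\emph{$J$-step} to be a cancellation step on the entries in those positions,
with all other entries left in the list.
As in \cite[Lemma~10]{akutsu23}, we find good sets $J$ by averaging.

\subsection{Details of the construction}

Fix a positive integer $K$.
By a \emph{random step} on a list of length $r$ we mean a $J$-step in which
$J$ is chosen uniformly among the subsets of $\{1,\ldots,r\}$ of size
$\min(K+1,r)$.

\begin{lemma}
\label{lem:random}
For any list of $r=2p-1\geq 3$ Boolean values, a random step changes the
majority with probability at most $1/2^K$.
\end{lemma}

\begin{proof}
If $r\leq K+1$, the step is an ordinary cancellation step and preserves the
majority.
Otherwise, let $a$ be the majority value.
It remains so if at least $p-1$ copies of it survive.
A change thus requires that $a$ occurs exactly $p$ times and that two copies of
it are deleted, in which case all $K+1$ positions of $J$ hold $a$.
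This is impossible if $K\geq p$, and for $K<p$ it has probability
\[
\prod_{j=0}^{K}\frac{p-j}{2p-1-j}\;\leq\;\frac{1}{2^K},
\]
since the first factor is at most 1 and each of the others is at most $1/2$.
\end{proof}

\begin{theorem}
\label{thm:approx}
Suppose that each of $t_1,\ldots,t_n$ has size at most $s$.
For every distribution $D$ and all positive integers $K$ and $c<n/2$,
some bag of $n-2c$ decision trees, each of size less than $2s^{c(K+1)+1}$,
has error at most $c/2^K$.
\end{theorem}

\begin{proof}
Choose independently the sets $J_1,\ldots,J_c$ for random steps on lists of
lengths $n,n-2,\ldots,n-2c+2$.
The tree $T_i$ performs these $c$ steps, starting from $(t_1,\ldots,t_n)$,
and then evaluates the $i$th remaining tree and returns its value.
It makes at most $c(K+1)+1$ evaluations, each ending in one of at most $s$
leaves, which gives the size bound.

Fix an input $\xvec$.
The list before the $j$th step is independent of $J_j$.
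By Lemma~\ref{lem:random} and the union bound, the two bags disagree on
$\xvec$ with probability at most $c/2^K$.
Averaging over $D$ shows that the expected error is at most $c/2^K$,
so some choice of $J_1,\ldots,J_c$ has error at most $c/2^K$.
\end{proof}

Since $c(K+1)+1\leq(K+2)^c<(2K+11)^c$, Theorem~\ref{thm:approx} implies
\cite[Theorems~11 and~12]{akutsu23}.

\section{Concluding remarks}

We have shown that the three upper bounds of \cite{akutsu23} all follow,
with smaller exponents, from cancelling opposite votes.
For the majority function, each removal of two trees costs a factor of at most
$2n$ in the size bound.
We do not claim that $O(n^c)$ is optimal:
for constant $c$ the lower bound quoted from \cite{kumano22} is only a
constant, so a wide gap remains.

For a general bag, our method makes errors because it can afford to search
only a few trees for a disagreeing pair.
It does not settle the question raised in \cite{akutsu23} of whether a constant
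number of trees can always be removed with no error and only a polynomial
increase in size.

\end{document}
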